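\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=.9in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\hy}{\hat{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Sharp Taylor Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the cost in a regression task is unbounded, inputs too rare to appear in the sample can account for most of the risk. Schmidt's Taylor learning theorem states that analytic functions with $|f^{(j)}(0)|\le K^j$ can nevertheless be learned by polynomials from noiseless subgaussian data, but it gives no sample size. In this paper, we find a necessary and sufficient tail condition for learning these functions uniformly, in every dimension. For tails obeying a mild regularity condition we determine the minimax sample complexity, including its leading constant. One algorithm attains it without knowing $K$, the tail, the precision or the confidence. For subgaussian data we also determine the sample complexity at every level of label noise, up to constant factors.
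\end{abstract}

\section{Introduction}

An analytic function is determined by its values near one point, which suggests that it should be easy to learn. Schmidt (\cite{schmidt}) made this into a theorem: if the input is subgaussian on $\R$ and the label is exactly $f(x)$, with $|f^{(j)}(0)|\le K^j$, then enough data yields a polynomial of arbitrarily small expected absolute error. The guarantee is nonuniform, and leaves open how much data is enough and whether subgaussian tails are needed.

We answer both questions. For Schmidt's class, with $\Pb(|X|>r)\le e^{-cr^2}$, the number of samples necessary and sufficient for precision $\e$ and confidence $1-\delta$ is
\begin{equation}\label{eq:intro}
(1+o(1))\,\frac{\log(1/\delta)}{\e}\,\exp\left(K\sqrt{\frac{\log(1/\e)}{c}}+\frac{K^2}{2c}\right)
\end{equation}
as $\e\to0$, uniformly in $\delta\le 1/e$. This is one case of a theorem for inputs in $\R^d$ under an arbitrary tail bound $\tau$, where uniform learning is possible exactly when $\int_0^\infty e^{Kdr}\tau(r)\,dr<\infty$. We also treat noisy labels, whose exclusion is singled out in \cite{schmidt} as an obstacle to applications.

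Consistency without rates is known for regression in great generality (\cite{gkkw}), so our interest is in the sample size. The closest quantitative result we know is Long's bound $O(\e^{-1}\log(1/\delta))$ for univariate functions of bounded variation (\cite{long}). After truncation it gives the order of \eqref{eq:intro} for a learner that knows the parameters, but it does not give the constant or apply when $d\ge2$. General theories of realizable regression (\cite{attias}, \cite{adenali}) take the labels to be bounded. For unbounded classes and squared cost, Mendelson (\cite{mendelson}) bounds the sample complexity under moment assumptions, up to constants and in terms of fixed points of empirical processes; his confidence term reflects the same rare large values that govern our problem. As far as we know, the leading constant is new even for $d=1$, as are the tail criterion and the multivariate rates.

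The reason for the formula is as follows. A region of probability $\log(1/\delta)/m$ is missed by $m$ samples with probability about $\delta$, and an adversary will place it as far out as the tail bound permits. The work lies in showing that no other source of error matters to first order, although the function class has infinite dimension. Far from the origin, a Taylor series divided by its exponential majorant is an average against Poisson weights, and so varies slowly. Thus one sample near a corner of a large cube determines the function near that corner, up to an error small relative to the majorant. Moreover, the function cannot be close to its majorant at two corners at once, and this prevents the adversary from gaining by using several.

Section \ref{sec:background} fixes the function class and the notion of sample complexity. In Section \ref{sec:main} we give the algorithm, prove the main theorem and then add noise.

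\section{Background}\label{sec:background}
\subsection{Taylor Series of Exponential Type}

For $x\in\R^d$ write $\|x\|=\max_j|x_j|$ and $\|x\|_1=\sum_j|x_j|$. We use multi-index notation and natural logarithms.

\begin{definition}
For $K\ge0$, let $\Fc_K$ be the set of functions on $\R^d$ of the form
\[
f(x)=\sum_{\alpha}a_\alpha\frac{K^{|\alpha|}x^\alpha}{\alpha!},\qquad a_\alpha\in[-1,1].
\]
\end{definition}

When $d=1$ these are the subexponential functions of \cite{schmidt}. Each $\Fc_K$ is convex, symmetric and compact for locally uniform convergence, and $\Fc_K=\bigcap_{K'>K}\Fc_{K'}$. Termwise differentiation gives
\begin{equation}\label{eq:growth}
|\partial^\beta f(x)|\le K^{|\beta|}e^{K\|x\|_1}\le K^{|\beta|}e^{Kd\|x\|}\qquad(f\in\Fc_K).
\end{equation}

\subsection{Tails and Sample Complexity}

\begin{definition}
A \textit{tail profile} is a nonincreasing right-continuous function $\tau:[0,\infty)\to(0,1]$ tending to $0$. It is \textit{regular} if $\limsup_{r\to\infty}\tau(r+1)/\tau(r)<1$. Let $\Pc(K,\tau)$ be the collection of laws of $(X,f(X))$, where $f\in\Fc_K$ and $\Pb(\|X\|>r)\le\tau(r)$ for all $r\ge0$.
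\end{definition}

We write $\mu$ for the law of $X$, and $\err(\tilde y)=\int|\tilde y-f|\,d\mu$ for the error of a model $\tilde y$. With exact labels this is the expected absolute cost, so it bounds the excess cost used in \cite{schmidt}. A \textit{learner} is a deterministic measurable rule taking an i.i.d.\ sample $(X_i,Y_i)_{i\le m}$ to a model.

\begin{definition}
Given a collection $\Pc$ and a learner $\hy$, let $m_{\hy}(\e,\delta)$ be the least $m_0$ such that $\Pb(\err(\hy)>\e)\le\delta$ for every $m\ge m_0$ and every law in $\Pc$. The \textit{minimax sample complexity} $m^*(\e,\delta)$ is the infimum of $m_{\hy}(\e,\delta)$ over all learners. These may depend on $\Pc,\e,\delta$ and need not return polynomials.
\end{definition}

Let $Q(s)=\inf\{r\ge0:\tau(r)\le s\}$. If $U$ is uniform on $(0,1)$ then $\Pb(Q(U)>r)=\tau(r)$, so $Q(U)$ stochastically dominates $\|X\|$. Also $\tau(Q(s))\le s$, and $Q(s)\to\infty$ as $s\to0$. Put
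\[
\Lambda(p)=\int_0^p e^{KdQ(s)}\,ds.
\]
Since $\Lambda(1)=1+Kd\int_0^\infty e^{Kdr}\tau(r)\,dr$, the function $\Lambda$ is finite if
\begin{equation}\label{eq:criterion}
\int_0^\infty e^{Kdr}\tau(r)\,dr<\infty,
\end{equation}
and is otherwise infinite for all $p>0$. Under \eqref{eq:criterion}, for $\e\in(0,1)$, we let $p_\e$ be the unique solution of $\Lambda(p_\e)=\e$. It tends to $0$ with $\e$.

Finally, $\mu_m$ is the empirical measure of $X_1,\dots,X_m$. A set is \textit{hit} if it contains some $X_i$, and \textit{missed} otherwise. For disjoint sets $E_1,\dots,E_k$,
\begin{equation}\label{eq:miss}
\Pb(E_1,\dots,E_k\text{ are all missed})\le\prod_j e^{-m\mu(E_j)}.
\end{equation}

\section{Sharp Taylor Learning Theorem}\label{sec:main}

In Section \ref{sub:theorem} we define the learner, state the theorem and five lemmas, and deduce the theorem from the lemmas. Section \ref{sub:noise} treats noise. The lemmas are proved in Section \ref{sub:lemmas}.

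\subsection{The Theorem}\label{sub:theorem}

Our learner $\hy$ takes the sample as its only input.
\begin{enumerate}
\item \textit{Interpolate.} Let $\kappa\ge0$ be least such that a member of $\Fc_\kappa$ fits the sample exactly. Among these members let $g$ minimize $\int_{[0,1]^d}g^2$. If there is no such $\kappa$, let $g=0$.
\item \textit{Cut off away from the data.} With $\rho(x)=1+\|x\|^{1/4}$, let
\[
\chi(x)=\min\Big\{1,\Big(2-\frac{\min_i\|x-X_i\|}{\rho(x)}\Big)_+\Big\}.
\]
\item \textit{Return a polynomial.} In a fixed enumeration of $\mathbb{Q}[x_1,\dots,x_d]$, return the first $\hy$ with $|\hy(x)-\chi(x)g(x)|\le m^{-1}e^{\|x\|/m}$ for all $x$.
\end{enumerate}
The minima in step 1 exist by compactness, and $g$ is unique by strict convexity. Compactness also makes $\kappa$ lower semicontinuous in the sample, and the minimal integral lower semicontinuous in the sample and $\kappa$ jointly. So the map from the sample to $g$ has Borel graph, and is Borel. Since $\chi g$ is continuous with compact support, step 3 is possible by Lemma \ref{lem:poly} below.

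Set $N_d=2^{2^d-1}-1$ and $\delta_d=1/(eN_d)$, so that $\delta_1=1/e$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $K>0$, let $\tau$ be a tail profile, and let $\Pc=\Pc(K,\tau)$.
\begin{enumerate}
\item If \eqref{eq:criterion} fails, then $m^*(\e,\delta)=\infty$ for all $\e,\delta\in(0,1)$.
\item If \eqref{eq:criterion} holds, there is $C=C(K,d)$ such that as $\e\to0$, uniformly in $\delta\in(0,1)$,
\[
(1-o(1))\frac{\log(1/\delta)}{p_\e}\le m^*(\e,\delta)\le m_{\hy}(\e,\delta)\le(1+o(1))\frac{\log(1/\delta)+C}{p_\e}.
\]
\item If in addition $\tau$ is regular, then as $\e\to0$, uniformly in $\delta\in(0,\delta_d]$, both $m^*(\e,\delta)$ and $m_{\hy}(\e,\delta)$ equal
\[
(1+o(1))\frac{\log(1/\delta)}{p_\e}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $\tau(r)=e^{-cr^2}$ we have $\Lambda(e^{-cR^2})=\int_R^\infty 2cr\,e^{Kdr-cr^2}dr\sim e^{KdR-cR^2}$. Writing $p_\e=e^{-cR^2}$ gives $cR^2-KdR=\log(1/\e)+o(1)$, so $R=\sqrt{\log(1/\e)/c}+Kd/(2c)+o(1)$. Hence
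\begin{equation}\label{eq:gauss}
\frac1{p_\e}\sim\frac{e^{KdR}}{\e}\sim\frac1\e\exp\left(Kd\sqrt{\frac{\log(1/\e)}{c}}+\frac{K^2d^2}{2c}\right),
\end{equation}
and $d=1$ gives \eqref{eq:intro}. For $\tau(r)=e^{-ar}$, uniform learning is possible exactly when $a>Kd$, and then $1/p_\e=(\beta\e)^{-1/\beta}$ with $\beta=1-Kd/a$.
\end{remark}

\begin{remark}
If $\Eb e^{Kd\|X\|}<\infty$, the profile $\max\{\Pb(\|X\|>r),e^{-r^2}\}$ satisfies \eqref{eq:criterion}. The single learner $\hy$ is therefore consistent whenever $f\in\Fc_K$ and this one moment is finite. This contains the theorem of \cite{schmidt}.
\end{remark}

For the upper bounds we work with the cube $\|x\|\le Q(p_\e)$, and split the error according to whether the learner uses $g$ or predicts zero. Two lemmas control the error of $g$. The first concerns $\bar f(x)=e^{-K\|x\|_1}f(x)$, which is a Poisson average of the kind studied by Sz\'asz (\cite{szasz}).

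\begin{lemma}\label{lem:poisson}
Let $f\in\Fc_K$.
\begin{enumerate}
\item If $x,x'$ lie in the same open orthant and $\min_j|x_j|\ge r>0$, then $|\bar f(x)-\bar f(x')|\le2\sqrt{Kd/r}\,\|x-x'\|$.
\item If $v,v'\in\{\pm1\}^d$ are distinct and $R>0$, then $|\bar f(Rv)|+|\bar f(Rv')|\le1+e^{-2KR}$.
\end{enumerate}
\end{lemma}

The second is a localized deviation bound of a familiar type (compare \cite{bbm}). What matters is that its constant does not depend on the size of the cube.

\begin{lemma}\label{lem:chain}
There is $A=A(d)$ with the following property. Let $K>0$, $R\ge0$, $\eta\in(0,2]$ and $z>0$, and let $\mu$ be arbitrary. With probability at least $1-e^{-z}$, every function
\[
\phi=\min\{e^{-KdR}|h|,\eta\}\,\one_{\|x\|\le R},\qquad h\in2\Fc_K,
\]
satisfies $\int\phi\,d\mu\le2\int\phi\,d\mu_m+A(\sqrt\eta+\eta z)/m$.
\end{lemma}

Two more lemmas control the error on missed sets. One adapts the exponential moment method for the missing mass (\cite{mo}), with a credit for sets that are hit. The other has no constant in front of the exponential, which is what part 3 of the theorem needs at fixed confidence.

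\begin{lemma}\label{lem:mass}
Let $E$ range over a countable family of disjoint measurable sets, with weights $u_E\in[0,1]$ and $b_E\ge0$. For every $t$,
\[
\Pb\Big(m\sum_E\mu(E)\big(u_E\one_{E\text{ missed}}-b_E\one_{E\text{ hit}}\big)>t\Big)\le\exp\Big(-t+\sum_E\min\Big\{u_E,\frac1{1+b_E}\Big\}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:corner}
Let $V_1,\dots,V_{2^d}$ be disjoint measurable sets, with weights $u_j\ge0$ such that $u_i+u_j\le1$ whenever $i\ne j$. For $t\ge\log(1/\delta_d)$,
\[
\Pb\Big(m\sum_j u_j\,\mu(V_j)\one_{V_j\text{ missed}}>t\Big)\le e^{-t}.
\]
\end{lemma}

The last lemma is a classical case of Bernstein's weighted approximation problem (see \cite{lubinsky}).

\begin{lemma}\label{lem:poly}
If $\psi$ is continuous with compact support in $\R^d$ and $a>0$, there is a polynomial $P$ with rational coefficients such that $|P(x)-\psi(x)|\le ae^{a\|x\|}$ for all $x$.
\end{lemma}

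\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Lower bounds.} We use the rare-event argument of \cite{behw}. Suppose $q\in(0,1)$ satisfies $\Lambda(q)-q>\e$. By monotone convergence, choose $T<\infty$ with $\int_0^q(e^{Kd\min\{Q(s),T\}}-1)\,ds>\e$. Let $X=\min\{Q(U),T\}(1,\dots,1)$ if $U<q$, and $X=0$ otherwise. Let
\[
f_\pm(x)=\pm\big(e^{K(x_1+\dots+x_d)}-1\big).
\]
Both resulting laws lie in $\Pc$, and $\int|f_+-f_-|\,d\mu>2\e$. Under either law, every sample equals $(0,0)$ with probability at least $(1-q)^m$. The model returned on this sample has error greater than $\e$ for one of the two targets. Therefore
\begin{equation}\label{eq:lower}
m^*(\e,\delta)\ge\frac{\log(1/\delta)}{-\log(1-q)}.
\end{equation}
If \eqref{eq:criterion} fails, every $q$ is allowed, and part 1 follows. Otherwise fix $\gamma>0$ and take $q=(1+\gamma)p_\e$. For small $\e$,
\[
\Lambda(q)-q\ge\e+\gamma p_\e e^{KdQ(q)}-(1+\gamma)p_\e>\e.
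\]
As $\gamma$ is arbitrary, \eqref{eq:lower} gives the lower bounds in parts 2 and 3.

\medskip
\textit{Splitting the error.} Assume \eqref{eq:criterion} and fix $\gamma\in(0,1/7)$. Write
\[
p=p_\e,\qquad R=Q(p),\qquad B=e^{KdR},\qquad t=mp,
\]
and suppose $t\ge1$. Below, ``for small $\e$'' means for $\e$ below a threshold depending only on $\gamma,K,d,\tau$. Recall that $R\to\infty$ as $\e\to0$. Choose $\eta\in(0,1/2]$ so that
\begin{equation}\label{eq:eta}
\eta+A\big(\sqrt\eta+\eta+\eta\log(1/\gamma)\big)\le\gamma.
\end{equation}
Define
\[
w(x)=\max\{1,e^{Kd(\|x\|-R)}\},\qquad u(x)=\frac{|f(x)|}{Bw(x)}\le|\bar f(x)|\le1.
\]
Stochastic domination gives
\begin{equation}\label{eq:tail}
\mu(\|x\|>R)\le p,\qquad B\int(w-1)\,d\mu\le\Lambda(p)-pB.
\end{equation}

Since $f$ fits the sample, $\kappa\le K$. So $h=g-f$ lies in $2\Fc_K$ and vanishes at every $X_i$. We claim that for small $\e$,
\begin{equation}\label{eq:near}
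|h(x)|\le\eta Bw(x)\qquad\text{whenever }\chi(x)>0.
\end{equation}
Such an $x$ is within $2\rho(x)$ of some $X_i$. If $\min_j|x_j|\le\|x\|/2$, then \eqref{eq:growth} gives $|h(x)|\le2e^{-K\|x\|/2}e^{Kd\|x\|}$. If $\min_j|x_j|>\|x\|/2\ge2\rho(x)$, then $x$ and $X_i$ share an open orthant, and Lemma \ref{lem:poisson} applied to $h/2$ gives
\[
|h(x)|\le8\rho(x)\sqrt{2Kd/\|x\|}\;e^{Kd\|x\|}.
\]
Thus there is $r_0=r_0(\eta,K,d)$ such that $|h(x)|\le\eta e^{Kd\|x\|}$ when $\|x\|\ge r_0$. When $\|x\|<r_0$ we have $|h(x)|\le2e^{Kdr_0}\le\eta B$ for small $\e$. This proves \eqref{eq:near}.

By \eqref{eq:near}, $|h|/B\le\min\{|h|/B,\eta\}+\frac12(w-1)$ wherever $\chi>0$. Everywhere, $|f|/B=uw\le u+(w-1)$. Since $|\chi g-f|\le\chi|h|+(1-\chi)|f|$, we obtain
\[
\frac{\err(\chi g)}{B}\le\int(w-1)\,d\mu+\underbrace{\int\min\{|h|/B,\eta\}\,d\mu}_{I}+\underbrace{\int\Big((1-\chi)u-\tfrac12\chi(w-1)\Big)d\mu}_{Z}.
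\]
For small $\e$ we have $1/m\le p\le Kd$ and $\Lambda(1)\le\gamma B$, so step 3 adds at most $p\Lambda(1)\le\gamma pB$ to the error. With \eqref{eq:tail} and $\Lambda(p)=\e$ this gives
\[
\err(\hy)\le\e+B\big(I+Z-(1-\gamma)p\big).
\]
The part of $I$ outside the cube $\|x\|\le R$ is at most $\eta p$. Inside, we apply Lemma \ref{lem:chain} with $z=t+\log(1/\gamma)$, and the empirical term vanishes. By \eqref{eq:eta} and $1/m\le p$ we get $\Pb(I>\gamma p)\le\gamma e^{-t}$. Hence
\begin{equation}\label{eq:reduce}
\Pb(\err(\hy)>\e)\le\gamma e^{-t}+\Pb\big(Z>(1-2\gamma)p\big).
\end{equation}

\medskip
\textit{Arbitrary profiles.} Let $D(x)=\sum_j\big||x_j|-R\big|$, the $\ell_1$ distance from $x$ to the nearest corner of the cube. With $M=\max\{\|x\|,R\}$ we have $u(x)\le e^{-K\sum_j(M-|x_j|)}$ and $D(x)\le\sum_j(M-|x_j|)+d(M-R)$. Therefore
\begin{equation}\label{eq:decay}
u(x)\le w(x)e^{-KD(x)}.
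\end{equation}
Partition $\R^d$ into the half-open unit cells $E$ of the integer grid, and put $D_E=\inf_E D$. At most $2^d(2r+2)^d$ cells have $D_E\le r$, whatever the value of $R$.

On a cell that is hit, $\chi=1$. So $Z$ is at most the random sum in Lemma \ref{lem:mass}, with $u_E=\sup_Eu$ and $b_E=\frac12\inf_E(w-1)$. As $1+b_E\ge\frac12e^{-Kd}\sup_Ew$, inequality \eqref{eq:decay} gives
\[
\sum_E\min\Big\{u_E,\frac1{1+b_E}\Big\}\le\sum_E\sqrt{\frac{u_E}{1+b_E}}\le\sqrt{2e^{Kd}}\sum_Ee^{-KD_E/2}\le C',
\]
where $C'$ depends only on $K$ and $d$. By Lemma \ref{lem:mass} and \eqref{eq:reduce}, $\Pb(\err(\hy)>\e)\le e^{C'+1-(1-2\gamma)t}$. This is at most $\delta$ once $(1-2\gamma)t\ge\log(1/\delta)+C'+1$, a condition which also ensures $t\ge1$. Part 2 follows.

\medskip
\textit{Regular profiles.} Now suppose $\delta\le\delta_d$ and $(1-7\gamma)t\ge\log(1/\delta)$, so that again $t\ge1$. By regularity there is $L_1$ with $\tau(R+L_1)\le\gamma\tau(R)\le\gamma p$ for small $\e$. Put $\theta=\gamma/(2+\log(1/\gamma))$. By the count of cells there is $L_2$, independent of $R$, with
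\[
e^{KdL_1}\sum_{E:\,D_E>L_2-d}e^{-KD_E}\le\theta.
\]
We use $Z\le\int(1-\chi)u\,d\mu$ and cover $\R^d$ by three regions.

The region $\|x\|>R+L_1$ contributes at most $\gamma p$.

Let $Z_G$ be the contribution of $G=\{\|x\|\le R+L_1,\ D>L_2\}$. A cell meeting $G$ has $D_E>L_2-d$, so by \eqref{eq:decay} the numbers $\theta^{-1}\sup_{E\cap G}u$ sum to at most $1$. Apply Lemma \ref{lem:mass} to the nonempty sets $E\cap G$, with these weights and with $b=0$. It gives
\[
\Pb(Z_G>\gamma p)\le e^{1-\gamma t/\theta}\le\gamma e^{-t}.
\]

Let $Z_V$ be the contribution of $\{D\le L_2\}$, which is the union of the sets $V_v=\{\|x-Rv\|_1\le L_2\}$ for $v\in\{\pm1\}^d$. For small $\e$ these lie in distinct open orthants, and $\rho\ge2L_2$ on each. Thus $\chi=1$ throughout any $V_v$ that is hit. By both parts of Lemma \ref{lem:poisson}, for $v\ne v'$ and small $\e$,
\[
\sup_{V_v}u+\sup_{V_{v'}}u\le1+e^{-2KR}+4L_2\sqrt{Kd/R}\le1+\gamma.
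\]
Apply Lemma \ref{lem:corner} with weights $(1+\gamma)^{-1}\sup_{V_v}u$. Since $1-4\gamma\ge(1+\gamma)(1-5\gamma)$, it gives
\[
\Pb\big(Z_V>(1-4\gamma)p\big)\le e^{-(1-5\gamma)t}.
\]
Substituting the three bounds in \eqref{eq:reduce},
\[
\Pb(\err(\hy)>\e)\le2\gamma e^{-t}+e^{-(1-5\gamma)t}\le(1+2\gamma)e^{-(1-5\gamma)t}\le e^{-(1-7\gamma)t}\le\delta.
\]
As $\gamma$ is arbitrary, part 3 follows.
\end{proof}

\begin{remark}
No guarantee valid for every empirical risk minimizer in $\Fc_K$ can reach this constant. In the lower bound such a minimizer may return $f_-$ when the target is $f_+$, which doubles the error. It then needs $(1-o(1))\log(1/\delta)/p_{\e/2}$ samples, and $p_{\e/2}\le p_\e/2$ because $\Lambda$ is concave.
\end{remark}

\begin{remark}
As in \cite{schmidt}, our learners are deterministic. For randomized learners the proof of \eqref{eq:lower} holds with $2\delta$ in place of $\delta$, so the leading constant is the same when $\delta\to0$. We make no claim about the running time of $\hy$ or the degree of its output. The learner of the next subsection gives up the constant and uses the parameters, but is a small convex program.
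\end{remark}

\subsection{Noisy Labels}\label{sub:noise}

Let $\Pc_\sigma(K,c)$ be the collection of laws of $(X,f(X)+\xi)$ with $f\in\Fc_K$, $\Pb(\|X\|>r)\le e^{-cr^2}$ for $r\ge0$, and $\Eb(e^{\lambda\xi}\mid X)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We continue to measure error by $\int|\tilde y-f|\,d\mu$. This bounds the excess absolute cost whenever $\xi$ has conditional median zero.

\begin{theorem}\label{thm:noise}
Let $\Pc=\Pc_\sigma(K,c)$ and $\ell=\log(1/\e)$. For all $\sigma\ge0$, $\delta\le1/8$ and $\e\le\e_0(K,c,d)$,
\[
m^*(\e,\delta)\asymp\frac{\log(1/\delta)}{\e}\,e^{Kd\sqrt{\ell/c}}+\frac{\sigma^2}{\e^2}\left(\Big(\frac{\ell}{\log\ell}\Big)^d+\log\frac1\delta\right),
\]
with constants depending only on $K,c,d$. The upper bound is attained by least squares over the polynomials in $\Fc_K$ of degree $O(\ell/\log\ell)$, using the samples in a suitable cube.
\end{theorem}

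The factor $\ell/\log\ell$ is familiar from the estimation of entire functions on a bounded interval (\cite{ibragimov}). Here the marginal is unknown and unbounded, and the bound stays sharp as $\sigma\to0$.

\begin{proof}
\textit{Upper bound.} Take $p=p_{\e/8}$, and define $R,B,w$ from $p$ as before. Then $R=O(\sqrt\ell)$. Let $N=\lceil3\ell/\log\ell\rceil$, and let $T$ be the sum of the terms of $f$ of degree less than $N$. On $\|x\|\le R$, for small $\e$,
\[
|f-T|\le\sum_{j\ge N}\frac{(KdR)^j}{j!}\le\Big(\frac{eKdR}{N}\Big)^N\le e^{-(3/2-o(1))\ell}\le\frac\e{16}.
\]
Let $J=\{i:\|X_i\|\le R\}$, and give $\R^J$ the norm $\|a\|_m^2=m^{-1}\sum_{i\in J}a_i^2$. Identify functions with their vectors of values. Let $P$ minimize $\|P-Y\|_m$ over the polynomials in $\Fc_K$ of degree less than $N$, with ties broken by least Euclidean norm of coefficients.

The value vectors of these polynomials form a compact convex set containing $T$. It lies in a subspace of dimension at most $N^d$, with orthogonal projection $\Pi$. Projection onto a closed convex set is a contraction, so $\|P-T\|_m\le\|\Pi(Y-T)\|_m$, and hence $\|P-f\|_m\le\|\Pi\xi\|_m+\e/8$. Condition on the inputs and take a union bound over a $\frac12$-net of the unit sphere of the subspace. With probability at least $1-\delta/2$,
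\[
\|\Pi\xi\|_m\le2\sigma\sqrt{2\big(N^d\log5+\log(2/\delta)\big)/m}.
\]
Suppose $m$ is at least a large constant times the expression in the theorem. Then the last bound is at most $\e/8$, and by \eqref{eq:gauss} also $A(\sqrt2+2\log(2/\delta))/m\le p$. Lemma \ref{lem:chain} with $\eta=2$ now shows that, with total probability at least $1-\delta$,
\[
\int_{\|x\|\le R}|P-f|\,d\mu\le2\|P-f\|_m+pB\le\frac\e2+\frac\e8.
\]
Outside the cube $|P-f|\le2Bw$, and by \eqref{eq:tail} this region contributes at most $2\Lambda(p)=\e/4$.

\medskip
\textit{Lower bound.} It suffices to obtain the three terms separately. The first follows from Theorem \ref{thm:main} and \eqref{eq:gauss}, since $\xi=0$ is allowed. For the others let $\sigma>0$ and take independent $N(0,\sigma^2)$ noise. We use that the two error probabilities of a test between laws at Kullback--Leibler divergence $\mathrm{KL}$ sum to at least $\max\{\frac12e^{-\mathrm{KL}},1-\sqrt{\mathrm{KL}/2}\}$ (\cite[Ch.\ 2]{tsybakov}).

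With $X=0$ and $f\equiv\pm2\e$, a successful learner gives a test with both errors at most $\delta$. Here $\mathrm{KL}=8m\e^2/\sigma^2$, so $8m\e^2/\sigma^2\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

The remaining term comes from Assouad's method. Let $k=\lfloor\ell/(3d\log\ell)\rfloor$, $b=e^{-c}$ and $a=8\e/b$. Let $\mu$ spread mass $b$ evenly over $\Gamma=\{1/k,2/k,\dots,1\}^d$ and put the rest at $0$. It satisfies the tail bound. For $\omega\in\{\pm1\}^\Gamma$, let $f_\omega$ be the tensor Lagrange interpolant on $\{0,1/k,\dots,1\}^d$ with values $a\omega$ on $\Gamma$ and $0$ at the other nodes. The absolute coefficients of each univariate basis polynomial $\prod_{i\ne j}(kx-i)/(j-i)$ sum to at most $(2k)^k$. So the derivatives of $f_\omega$ at $0$ vanish beyond order $kd$, and for small $\e$ they are all bounded by
\[
ak^d(2k)^{kd}(k!)^d\le\e^{1/3-o(1)}\le\min\{1,K\}^{kd}.
\]
Thus $f_\omega\in\Fc_K$.

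Changing one sign of $\omega$ gives $\mathrm{KL}=2mba^2/(k^d\sigma^2)$. Suppose this is at most $1/2$, and draw $\omega$ uniformly. The sign of the learner's output is then wrong at each point of $\Gamma$ with probability at least $1/4$. The fraction $H\in[0,1]$ of wrong signs has $\Eb H\ge1/4$, so $\Pb(H>1/8)\ge1/7>\delta$. The error is at least $abH=8\e H$, so the learner fails for some $\omega$. Success therefore requires $m>bk^d\sigma^2/(256\e^2)$.
\end{proof}

\subsection{Proofs of Lemmas}\label{sub:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:poisson}]
Let $v$ be the sign vector of the orthant, and $\pi_x$ the law of $d$ independent Poisson variables with means $K|x_j|$. Then $\bar f(x)=\sum_\alpha a_\alpha v^\alpha\pi_x(\alpha)$. Summing exponential series gives
\[
\sum_\alpha\sqrt{\pi_x(\alpha)\pi_{x'}(\alpha)}=e^{-S/2},\qquad S=K\sum_j\Big(\sqrt{|x_j|}-\sqrt{|x'_j|}\Big)^2\le\frac{Kd\|x-x'\|^2}{r}.
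\]
By Cauchy--Schwarz, $\sum_\alpha|\pi_x(\alpha)-\pi_{x'}(\alpha)|\le2\sqrt{2-2e^{-S/2}}\le2\sqrt S$. This proves part 1.

For part 2, note that $|v^\alpha\pm(v')^\alpha|=1\pm v^\alpha(v')^\alpha$. Hence
\[
|f(Rv)\pm f(Rv')|\le e^{KdR}\pm e^{KR\langle v,v'\rangle}.
\]
Take the maximum over the two signs, and use $\langle v,v'\rangle\le d-2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
We first cover the class in the supremum norm by rounding Taylor coefficients, as in \cite{kt}. Let $0<s\le1$, $L=K^{-1}\log(2/s)$ and $\lambda=KdL=d\log(2/s)$. At a point of the cube with some $|x_j|\le R-L$, inequality \eqref{eq:growth} gives $e^{-KdR}|h|\le s$, and we approximate by $0$. Every other point of the cube is within distance $L$ of a corner $Rv$, and we assign it to one such corner. By \eqref{eq:growth},
\[
e^{-KdR}h(x)=\sum_\beta c_{v,\beta}\frac{K^{|\beta|}(x-Rv)^\beta}{\beta!},\qquad|c_{v,\beta}|\le2.
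\]
The terms of degree at least $N$ total at most $2\sum_{j\ge N}\lambda^j/j!\le2^{1-N}e^{2\lambda}$. This is at most $s/2$ for some $N=O_d(\log(2/s))$. Rounding each remaining coefficient to within $se^{-\lambda}/2$ costs at most another $s/2$. There are at most $2^dN^d$ coefficients, so we get an $s$-cover whose size has logarithm $O_d(\log^{d+1}(2/s))$. This is at most $A_1s^{-1/2}$, with $A_1=A_1(d)$. Composing with the $1$-Lipschitz map $y\mapsto\min\{|y|,\eta\}$ gives the same bound for the functions $\phi$.

We now chain. Put $s_k=\eta2^{-k}$ and $\phi_0=0$. For $k\ge1$ choose a member of the $(s_k/2)$-cover within $s_k/2$ of $\phi$, subtract $s_k/2$, and let $\phi_k$ be the positive part. Then $0\le\phi_k\le\phi\le\phi_k+s_k$ for all $k\ge0$. The increments $\Delta_k=\phi_k-\phi_{k-1}$ therefore satisfy $|\Delta_k|\le\min\{2s_k,\phi\}$, and $\int\Delta_k^2\,d\mu\le2s_k\int\phi\,d\mu$.

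There are at most $\exp(3A_1s_k^{-1/2})$ possible increments at level $k$. Let $z_k=3A_1s_k^{-1/2}+k+z$. Bernstein's inequality (\cite[Ch.\ 2]{blm}) shows that a fixed increment satisfies
\[
\int\Delta_k\,d(\mu-\mu_m)\le\sqrt{\frac{2z_k}{m}\int\Delta_k^2\,d\mu}+\frac{2s_kz_k}{m}
\]
except with probability $e^{-z_k}$. By a union bound, this holds for all increments at all levels except with probability $\sum_{k\ge1}e^{-k-z}\le e^{-z}$. Summing over $k$, with $S=\sum_{k\ge1}\sqrt{s_kz_k}$, we get
\[
\int\phi\,d(\mu-\mu_m)\le2S\sqrt{\frac1m\int\phi\,d\mu}+\frac{2S^2}{m}\le\frac12\int\phi\,d\mu+\frac{4S^2}{m}.
\]
Since $S=O_d(\eta^{1/4}+\sqrt{\eta z})$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
Suppose first that the family is finite. Write $W$ for the quantity compared with $t$, and $y_E=e^{-m\mu(E)}$. Then
\[
e^W=\prod_E\Big(y_E^{b_E}+\big(y_E^{-u_E}-y_E^{b_E}\big)\one_{E\text{ missed}}\Big).
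\]
All coefficients are nonnegative, so we may expand and apply \eqref{eq:miss} to each term. This gives
\[
\Eb e^W\le\prod_E\Big(y_E^{1-u_E}+(1-y_E)y_E^{b_E}\Big).
\]
A factor is at most $1+u$, because $y^{1-u}\le(1-u)y+u\le y+u$. It is also at most $1+1/(1+b)$, because $(1-y)y^b\le\int_y^1s^b\,ds$. So $\Eb e^W\le\exp\sum_E\min\{u_E,1/(1+b_E)\}$. For a countable family the series for $W$ converges, as only finitely many sets are hit, and Fatou's lemma gives the same bound. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corner}]
Order the weights so that $u_1\ge u_2\ge\cdots$, and put $s=u_2$ and $x_j=m\mu(V_j)$. Then $s\le1/2$ and $u_1\le1-s$. If $s=0$, the event requires that $x_1>t$ and that $V_1$ be missed, so \eqref{eq:miss} suffices. Assume $s>0$, and let $r=s/(1-s)\in(0,1]$ and $N=N_d$.

Let $W=s\sum_{j\ge2}x_j\one_{V_j\text{ missed}}$ and $a=t-(1-s)x_1$. The event in the lemma implies that either $W>t$, or $V_1$ is missed and $W>a$. There are $N$ nonempty subsets of $\{2,\dots,2^d\}$, and a union bound over them with \eqref{eq:miss} gives $\Pb(W>t)\le Ne^{-t/s}$. If $a\ge0$, the same union bound gives
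\[
\Pb(V_1\text{ missed},\ W>a)\le e^{-x_1}\min\{1,Ne^{-a/s}\}\le e^{-x_1}(Ne^{-a/s})^r=N^re^{-t/(1-s)}.
\]
If $a<0$ the final bound still holds, since then $e^{-x_1}<e^{-t/(1-s)}$.

Now $1/(1-s)=1+r$, $1/s=1+1/r$ and $N\le N^{1/r}$, while $Ne^{-t}\le1/e$ by hypothesis. So the total probability is at most
\[
e^{-t}\Big((Ne^{-t})^r+(Ne^{-t})^{1/r}\Big)\le e^{-t}\big(e^{-r}+e^{-1/r}\big)\le e^{-t}\Big(\frac1{1+r}+\frac1{1+1/r}\Big)=e^{-t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Let $\nu$ be a finite signed measure annihilating every function $P(x)e^{-a\|x\|}$ with $P$ a polynomial. The Fourier transform of $e^{-a\|x\|}\nu$ is holomorphic on $\{\|\operatorname{Im}\zeta\|_1<a\}$, and all its derivatives vanish at $0$. So it vanishes identically, and $\nu=0$. By the Hahn--Banach and Riesz theorems these functions are dense in $C_0(\R^d)$. Each $x^\alpha e^{-a\|x\|}$ is bounded, so rational coefficients suffice. It remains to approximate $\psi e^{-a\|x\|}$ to within $a$.
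\end{proof}

\end{document}
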